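# Minimax Exponents For The Error Correlation In Bivariate Nonparametric Regression With Different Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two responses with correlated errors are regressed nonparametrically on two subsets of the coordinates of a random covariate. The subsets may be equal, overlapping or disjoint. We determine the minimax exponents for the error covariance and the error correlation, for all dimensions $d_1,d_2$ and all known Hölder orders $s_1,s_2$. The errors are normal with a constant covariance matrix, and the unknown design density is bounded away from zero and infinity. Upper and lower bounds agree up to an arbitrarily small power of the sample size.

The covariance is root-$n$ estimable if and only if $s_1/d_1+s_2/d_2\ge 1/2$. Below this threshold the rate is set by either pairs or triples of observations, depending on the overlap. For equal dimensions and orders below the threshold, different covariates make the covariance strictly harder to estimate than either variance. For disjoint covariates with uniform marginal designs, we also find the exponent for the covariance at every degree of Hölder smoothness of the joint design density.

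**Keywords:** Correlated errors; Difference-based estimation; Minimax rate; Moment matching; Random design; Seemingly unrelated regression.

## 1 Introduction

Two measurements on the same unit may be associated because their mean functions move together, or because their errors are correlated. An investigator needs to tell these sources apart. The error correlation also supplies the weights when the two functions are fitted jointly.

Zellner (1962) showed that error correlation improves the estimation of linear regressions with different covariates. Wang, Guo and Brown (2000) developed joint spline smoothing for a pair of nonparametric regressions, allowing different design points and domains. They estimated the correlation together with the smoothing parameters and reported a positive residual correlation between two hormones. Their estimates of the correlation were assessed by simulation. This raises the question of how accurately any method can estimate it when both functions are unknown.

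For one response, the corresponding problem is to estimate the error variance. For Hölder order $s$ in dimension $d>4s$, the minimax root mean-square error on a regular grid is $n^{-2s/d}$ (Wang, Brown, Cai and Levine 2008, Cai, Levine and Wang 2009). A random design contains unusually close pairs, which give $n^{-4s/(d+4s)}$ when $s\le1$ (Robins, Li, Tchetgen and van der Vaart 2008, Shen, Gao, Witten and Han 2020). The case $s>1$ with a rough design density was a long-standing question of Robins. Dobriban, Mukherjee, Robins and Wang (2026) and Aronow and Lopatto (2026) attained $n^{-2(s+1)/(d+4)}$, and the latter authors proved that this exponent is optimal.

In this paper we find the exponent for two responses with arbitrary sets of covariates. A unit can now be compared with one neighbor for the first response and with a different neighbor for the second. These triples have no counterpart in variance estimation, and they produce new rates. For example, take Lipschitz functions of $D>4$ covariates each. The exponent is $4/(D+4)$ when the covariates are the same and $3/(D+2)$ when they are disjoint. The second exponent holds even if both marginal designs are known to be uniform, although it rises to $1/2$ if the joint design is known.

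The main work is in the lower bounds. A prior must imitate error correlation while coupling two covariate spaces over many pairs of scales. We give one construction that covers all the cases considered.

Section 2 contains the model, the estimates and the theorems. Section 3 compares designs, and section 4 draws consequences for measuring association. Section 5 is a discussion. Proofs are in the Appendix.

## 2 Models and Estimation

### 2.1 Bivariate Models

Let $x_1,\dots,x_n$ be independent with density $p$ on $[0,1]^d$. Fix nonempty sets $I_1,I_2$ with union $\{1,\dots,d\}$. Let $t_{ki}$ consist of the coordinates of $x_i$ in $I_k$, and put $d_k=|I_k|$. We observe the $x_i$ and

$$y_{ki}=f_k(t_{ki})+\epsilon_{ki},\qquad k=1,2;\ i=1,\dots,n. \tag{1}$$

The pairs $(\epsilon_{1i},\epsilon_{2i})$ are independent $\mathrm N(0,\Sigma)$ vectors, independent of the design. Their variances are $\sigma_1^2,\sigma_2^2$ and their covariance is $\sigma_{12}=\rho\sigma_1\sigma_2$.

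Distances $|\cdot|$ are in the maximum norm, and $\|\cdot\|$ is the Euclidean norm of a vector. For $s>0$, the Hölder norm $\|f\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. We write $\|f\|_{C^0}=\sup|f|$.

Let $\mathcal P$ be the class of models (1) with $\|f_k\|_{C^{s_k}}\le1$, with $1/2\le p\le2$, and with the eigenvalues of $\Sigma$ in $[1/2,2]$. Define

$$R_n(\sigma_{12},\mathcal P)=\inf_{\hat\sigma}\sup_{\mathcal P}\{\mathrm E(\hat\sigma-\sigma_{12})^2\}^{1/2},$$

and similarly for other parameters and classes. The sets $I_k$ and orders $s_k>0$ are fixed and known. All bounds are for sufficiently large $n$, and $c,C$ denote positive constants not depending on $n$.

### 2.2 Estimation of the Covariance

Put $r_k=\min(s_k,1)$ and $H_k=n^{-1/d_k}$, and choose radii $0<\Delta_k\le H_k$.

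If $s_k>1$, let $\nu_k$ be the dimension of the polynomials of degree less than $s_k$ in $d_k$ variables. Fix small closed cubes $O_{k1},\dots,O_{k\nu_k}\subset[-1,1]^{d_k}$ such that interpolation at one point from each cube is always uniquely solvable. By compactness the Lagrange polynomials have uniformly bounded coefficients. If $s_k\le1$, put $\nu_k=0$.

A *group* consists of the following units:

- a center $i$;
- partners $j_1,j_2\ne i$, possibly equal, with $|t_{kj_k}-t_{ki}|\le\Delta_k$;
- $\nu_1+\nu_2$ further distinct units, called helpers, such that the $l$th helper for response $k$ has its $t_k$ in $t_{ki}+H_kO_{kl}$.

Let $P_k$ be the polynomial interpolating response $k$ at its helpers, with $P_k=0$ if $\nu_k=0$. The statistic of the group is

$$\frac{\tilde y_1\tilde y_2}{1+1\{j_1=j_2\}},\qquad \tilde y_k=y_{ki}-y_{kj_k}-P_k(t_{ki})+P_k(t_{kj_k}). \tag{2}$$

The polynomial correction in $\tilde y_k$ is that of Aronow and Lopatto (2026); see also Dobriban et al. (2026). Here each response has its own partner and radius.

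Using only the design, select disjoint groups until no further group can be added. Let $\hat\sigma_{12}$ be the average of their statistics, or zero if there are none.

**Lemma 1** *Uniformly over $\mathcal P$,*

$$\mathrm E(\hat\sigma_{12}-\sigma_{12})^2\le C(B^2+1/N),$$

*where*

$$B=\prod_{k=1}^2\Delta_k^{r_k}H_k^{s_k-r_k},\qquad N=n^3\Delta_1^{d_1}\Delta_2^{d_2}+n^2\min(\Delta_1,\Delta_2)^d.$$

The two terms of $N$ count triples and pairs. The proof uses only that, given $x_i$, the errors have mean zero, constant covariance and bounded fourth moments. In particular $\Sigma$ may be singular.

### 2.3 Minimax Properties

Define

$$a_k=\frac{s_k}{d_k},\qquad a=a_1+a_2,\qquad b_k=\frac{r_k}{d_k},\qquad b_0=\frac{r_1+r_2}{d},$$

and

$$e_k=\frac{a+b_k}{1+2b_k}\ \ (k=1,2),\qquad e_0=\frac{a-b_1-b_2+2b_0}{1+2b_0},\qquad e=\min\{\tfrac12,\max(e_0,e_1,e_2)\}. \tag{3}$$

If $a\ge1/2$ then $e=1/2$. If $a<1/2$ then $a<e<1/2$, where we use $b_0\le b_1+b_2$.

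**Theorem 1** *For all $I_1,I_2,s_1,s_2$ and every $\eta>0$,*

$$c_\eta n^{-e-\eta}\le R_n(\sigma_{12},\mathcal P)\le Cn^{-e}.$$

*The estimate $\hat\sigma_{12}$ with suitable radii attains the upper bound. If $a\ge1/2$, the lower bound holds with $\eta=0$.*

The exponent $e_0$ comes from pairs that are close in all coordinates. The exponent $e_k$ comes from triples in which the partner for response $k$ is unusually close.

When both responses have covariate set $I_k$ and order $s_k$, (3) reduces to the known exponent for a variance,

$$e^{(k)}=\min\Big\{\frac12,\ \frac{2(s_k+r_k)}{d_k+4r_k}\Big\}.$$

**Corollary 1** *Let $e_*=\min(e,e^{(1)},e^{(2)})$. For every $\eta>0$,*

$$c_\eta n^{-e_*-\eta}\le R_n(\rho,\mathcal P)\le Cn^{-e_*}.$$

### 2.4 Partly Known Designs

Suppose now that $I_1$ and $I_2$ are disjoint, and write $p=p(t_1,t_2)$. Each marginal design may be known while their dependence is not. For $\gamma_1,\gamma_2\ge0$, let $\mathcal P_\gamma\subset\mathcal P$ be the class in which $t_1$ and $t_2$ are each uniformly distributed and

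$$\sup_{t_2}\|p(\cdot,t_2)-1\|_{C^{\gamma_1}}\le1,\qquad \sup_{t_1}\|p(t_1,\cdot)-1\|_{C^{\gamma_2}}\le1.$$

The choice $\gamma_1=\gamma_2=0$ imposes no smoothness. Put $g_k=\gamma_k/d_k$ and

$$\mathcal E(u,v)=\min\Big\{\frac12,\frac{u+v+\max(u,v)}{1+2\max(u,v)}\Big\},\qquad \bar e=\max\{\mathcal E(a_1+g_1,a_2),\ \mathcal E(a_1,a_2+g_2)\}.$$

**Theorem 2** *Let $I_1\cap I_2=\emptyset$.*

*(a) For all known $s_k>0$ and $\gamma_k\ge0$, and every $\eta>0$,*

$$c_\eta n^{-\bar e-\eta}\le R_n(\sigma_{12},\mathcal P_\gamma)\le Cn^{-\bar e}.$$

*In particular, the root-$n$ rate is attainable if and only if $a+\max(g_1,g_2)\ge1/2$.*

*(b) If $p$ is known and $1/2\le p\le2$, there is an unbiased estimate of $\sigma_{12}$ with variance $O(1/n)$, uniformly over bounded $\Sigma$ and all measurable $f_k$ with $|f_k|\le1$.*

## 3 Comparison of Designs

Take $d_1=d_2=D$ and $s_1=s_2=s<D/4$, and write $r=\min(s,1)$.

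| Covariates | Known about the design | Exponent for $\sigma_{12}$ |
|---|---|---|
| identical | bounds on the density | $2(s+r)/(D+4r)$ |
| disjoint | bounds on the density | $(2s+r)/(D+2r)$ |
| disjoint | bounds and uniform margins | $3s/(D+2s)$ |
| disjoint | the joint density | $1/2$ |

Table 1: Minimax exponents for two functions of equal dimension and order.

The first row is also the exponent for each variance. If $I_1\ne I_2$ then $b_0<2r/D$, and all three of $e_0,e_1,e_2$ lie strictly below that row. Different covariates, which create the gain in Zellner's model, therefore make the error covariance harder to estimate than either variance.

For partial overlap, let $\theta=(d-D)/D$ be the fraction of each response's covariates that are not shared. From (3), $e_0>e_1$ exactly when

$$\theta<\frac{D-4s}{3D-4s+4r}.$$

The right side is less than $1/3$. Once a third of the covariates are unshared, the exponent is the same as if none were shared.

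The second and third rows agree for $s\le1$. In that range the whole loss relative to the root-$n$ exponent comes from the unknown dependence between the designs. The gain from knowing the joint design resembles the phenomenon studied by Robins and Ritov (1997).

## 4 Associations Between Responses

The covariance of the responses has two parts:

$$\mathrm{Cov}(y_1,y_2)=\mathrm{Cov}\{f_1(t_1),f_2(t_2)\}+\sigma_{12}.$$

The left side is root-$n$ estimable. Hence, when the exponent in Theorem 1 or Theorem 2(a) is below $1/2$, it is also the minimax exponent for the covariance between the two functions.

Theorem 1 also settles the exponent for testing $\rho=0$ in $\mathcal P$. Rejecting when $|\hat\sigma_{12}|$ exceeds a large multiple of $n^{-e}$ gives any prescribed level. Its power tends to one when $n^e|\rho|\to\infty$. Conversely, for $a<1/2$, the two priors in the proof have $\rho=0$ and $\rho\sim n^{-e-\eta}$, and no test distinguishes them asymptotically. Detecting correlation is thus governed by $e$, while measuring it is governed by $e_*$.

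## 5 Discussion

For twice differentiable functions of one variable, as in the cubic spline model, Theorem 1 and Corollary 1 give root-$n$ rates. The slower rates arise for rough functions or many covariates.

The lower bounds below the root-$n$ threshold identify exponents only, and leave a factor $n^{o(1)}$ undetermined. For one variance, Aronow and Lopatto (2026) bound this factor more precisely, in a model where the error law may depend on the covariate. We have not treated adaptation to unknown smoothness, or overlapping covariates with a smooth design density. We also make no claim that the GML or GCV estimates of Wang et al. (2000) attain these rates.

## 6 Appendix

### Proof of Lemma 1

Condition on the design. If $s_k\le1$, then $|\mathrm E\tilde y_k|\le C\Delta_k^{s_k}$.

If $s_k>1$, the contrast annihilates the Taylor polynomial of $f_k$ at $t_{ki}$. The remainder is $O(\Delta_k^{s_k})$ at the partner and $O(H_k^{s_k})$ at the helpers. Its interpolant therefore has gradient $O(H_k^{s_k-1})$ within distance $H_k$ of $t_{ki}$. This gives $|\mathrm E\tilde y_k|\le C\Delta_kH_k^{s_k-1}$.

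The two contrasts share only the center and possibly the partner. Hence (2) has mean $\sigma_{12}+O(B)$ and bounded variance. Disjoint groups give independent statistics.

A group has at most $g=3+\nu_1+\nu_2$ units. If $N^*$ is the largest possible number of disjoint groups, at least $N^*/g$ are selected. The risk is therefore at most $C\{B^2+\mathrm E(1+N^*)^{-1}\}$.

Let $N^*_{-i}$ be the value of $N^*$ without unit $i$. The difference $N^*-N^*_{-i}$ is zero or one, and it is zero for units outside a fixed optimal family. The Efron–Stein (1981) inequality gives

$$\mathrm{Var}\,N^*\le\sum_i\mathrm E(N^*-N^*_{-i})^2\le g\,\mathrm EN^*.$$

By Chebyshev's inequality, $\mathrm E(1+N^*)^{-1}\le C/\mathrm EN^*$.

It remains to show $\mathrm EN^*\ge cN$. Restrict centers to $[1/4,3/4]^d$. A given ordered list of units forms a group with distinct partners with probability at least $c\Delta_1^{d_1}\Delta_2^{d_2}n^{-\nu_1-\nu_2}$. With a common partner, the probability is at least $c\min(\Delta_1,\Delta_2)^dn^{-\nu_1-\nu_2}$.

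Join two units if their $t_k$ are within $H_k$ for some $k$. Every group is connected in this graph. Given its positions, it is an entire component with probability at least $(1-C/n)^n\ge c$. Distinct components are disjoint, and each arises from at most $g!$ lists. Summing over lists proves the claim. ∎

### A general lower bound

Fix $0<\eta<1$. We write $A\lesssim A'$ if $A\le(\log n)^CA'$, where $C$ may depend on $\eta$. Put

$$h_k=n^{-(1+\eta)/d_k},\qquad J=\lceil2/\eta\rceil.$$

From now on, join units $i,j$ if $|t_{ki}-t_{kj}|\le10h_k$ for some $k$. Let $\Omega$ be the event that every component has at most $J$ units and that $t_{k1},\dots,t_{kn}$ are distinct for each $k$. A larger component contains a tree on $J+1$ units. Hence, uniformly over $p\le2$,

$$\mathrm P(\Omega^c)\le Cn^{J+1}n^{-(1+\eta)J}\le C/n. \tag{4}$$

Choose a smooth function $\psi$ supported on $[-1,1]^{d_k}$ with $\sum_{u\in\mathbb Z^{d_k}}\psi(t-u)^2=1$. For a cell size $h$, define

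$$\psi_u(t)=\psi(t/h-u),\qquad K_h(t,t')=\sum_u\psi_u(t)\psi_u(t').$$

Then $K_h(t,t)=1$ and $|K_h|\le1$. Also $K_h(t,t')=0$ when $|t-t'|\ge2h$.

A *local kernel* for response $k$, of order $0\le m<J$, is a function

$$\Lambda(t;i)=K_h(t,t_{ki})\sum_{j_1,\dots,j_m}A(t-t_{ki},\,t_{kj_1}-t_{ki},\dots,t_{kj_m}-t_{ki}),\qquad h\le h_k.$$

The sum is over distinct indices other than $i$. The real function $A(v_0,\dots,v_m)$ must vanish whenever $|v_l|>4h$ for some $l\ge1$. It must also have a representation

$$A(v_0,\dots,v_m)=\int\exp\Big(\sqrt{-1}\sum_{l=0}^m\omega_l^Tv_l\Big)d\mu(\omega),$$

where $\mu$ is a nonzero finite complex measure supported on $\{|\omega_0|\le1/\ell\}$, for some $\ell\le h$. The *cost* of the kernel is $c(\Lambda)=\|\mu\|\ell^{-s_k}$, with $\|\mu\|$ the total variation.

**Lemma 2** *Fix $\xi>0$ and let $0<\delta\le n^{-\xi}$. Consider a nonrandom collection of $\lesssim1$ terms $(w,\tau,\Lambda_1,\Lambda_2)$. In each term $w$ is real, $\Lambda_k$ is a local kernel of order $m_k$ for response $k$, and*

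$$0<\tau\le n^{-\xi},\qquad |w|\,c(\Lambda_1)c(\Lambda_2)\le n^{-\xi}\tau^{m_1+m_2+1}. \tag{5}$$

*Define the $n\times n$ matrix*

$$G_{jl}=\sum_{\rm terms}w\sum_{i=1}^n\Lambda_1(t_{1j};i)\Lambda_2(t_{2l};i).$$

*Suppose that, in the Frobenius norm,*

$$\sup_{p\le2}\mathrm E_p\big(\|G-\delta I\|_F^2\,1_\Omega\big)\to0. \tag{6}$$

*Then there are two priors on $\mathcal P$, with error covariance matrices*

$$\Sigma_0=\begin{pmatrix}1+\delta&0\\0&1+\delta\end{pmatrix},\qquad \Sigma_1=\begin{pmatrix}1+\delta&\delta\\\delta&1+\delta\end{pmatrix},$$

*whose data distributions have total variation distance tending to zero. Under both, $\|f_k\|_{C^{s_k}}$ and $\sup|p-1|$ tend to zero uniformly. Consequently $R_n(\sigma_{12},\mathcal P)\ge\delta/4$.*

Several ingredients of our lower bounds appear in Aronow and Lopatto (2026). These are cardinal interpolation with a diagonal defect, product representations, squared partitions of unity, reweighting by the mass of a random density, and factorization over components. Shen et al. (2020) also match moments on clusters of bounded size. The construction below couples two covariate spaces and uses independent copies to isolate a single cross-covariance.

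The copies are chosen by the following fact.

**Lemma 3** *Fix a nonconstant monomial in three variables, of degree at most $2M$. There are two finite lists of points in $[-1,1]^3$, of equal length, with the following property. The sum of this monomial over the first list exceeds its sum over the second by some $c_0>0$, and the sums of every other monomial of degree at most $2M$ agree.*

*Proof.* Let $V(z)$ be the vector of nonconstant monomials of degree at most $2M$. Its partial derivatives at the points of $(-1,1)^3$ span the whole space. Otherwise a nonzero polynomial without constant term would have zero gradient. So for some number of points, the map $(z_1,z_2,\dots)\mapsto\sum_cV(z_c)$ has a surjective derivative somewhere. Its image contains an open ball. Take two points of the ball that differ only in the chosen coordinate. ∎

### Proof of Lemma 2

*Step 1: random fields for one kernel.* Independently for each cell $u$, draw $(\omega_0,\dots,\omega_m)$ from $|\mu|/\|\mu\|$. Let $\varphi$ be the argument of $d\mu/d|\mu|$ at this point. Also draw independent uniform angles $\vartheta_0,\dots,\vartheta_m$. Suppressing the dependence of these variables on $u$, set

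$$\begin{aligned}
F(t)&=\sum_u\psi_u(t)\cos(\omega_0^Tt+\vartheta_0),\\
U_l(t)&=\sum_u1\{|t-hu|\le5h\}\cos(\omega_l^Tt+\vartheta_l),\qquad 1\le l\le m,\\
U_*(t)&=\sum_u\psi_u(t)\cos\Big(\sum_{l=0}^m(\omega_l^Tt+\vartheta_l)-\varphi\Big).
\end{aligned}$$

The supports have bounded overlap. All these fields are therefore bounded by a constant, and $\|F\|_{C^{s_k}}\le C\ell^{-s_k}$.

Adding $\pi$ to one angle changes the sign of two summands in its cell: that of the corresponding field and that of $U_*$. This gives a parity rule. A product of summands has mean zero unless, in each cell, the numbers of factors from the $m+2$ fields all have the same parity.

If each field occurs exactly once, all factors must therefore come from one cell. Averaging over its angles and then its frequencies gives

$$\mathrm E\Big\{F(t)U_*(t')\prod_{l=1}^mU_l(t^{(l)})\Big\}=\frac{K_h(t,t')\,A(t-t',t^{(1)}-t',\dots,t^{(m)}-t')}{2^{m+1}\|\mu\|}. \tag{7}$$

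The indicators disappear because they equal one whenever $\psi_u(t')A\ne0$.

*Step 2: one term.* Take independent systems of fields for $\Lambda_1$ and $\Lambda_2$, and put

$$q_\tau(x)=\Big\{1+\tau\sum_{l=1}^{m_1}U_{1l}(t_1)\Big\}\Big\{1+\tau\sum_{l=1}^{m_2}U_{2l}(t_2)\Big\}+\tau U_{1*}(t_1)U_{2*}(t_2).$$

Fix a design in $\Omega$ and a component $S$. Tilt the law of the fields by the weight $\prod_{i\in S}q_\tau(x_i)$. Under the tilted law, let $\kappa_{uv}(\tau)$ be any joint cumulant of $u$ values of $F_1$ and $v$ values of $F_2$ at units of $S$, with repetitions allowed. Put $\kappa_{00}(\tau)=\log\mathrm E\prod_{i\in S}q_\tau(x_i)$.

The fields and $|S|$ are bounded. For bounded $u+v$, these functions are therefore analytic and uniformly bounded on a fixed complex disc around $\tau=0$.

Adding $\pi$ to every $\vartheta_0$ in both systems reverses the signs of $F_1,F_2$ and leaves $q_\tau$ unchanged. So the tilted means vanish, and for $j,l\in S$,

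$$\kappa_{11}(\tau)=\frac{\mathrm E\{F_1(t_{1j})F_2(t_{2l})\prod_{i\in S}q_\tau(x_i)\}}{\mathrm E\prod_{i\in S}q_\tau(x_i)}.$$

The denominator is $1+O(\tau)$. By the parity rule, each nonzero term of the numerator contains every $U$ field of both systems. Its degree in $\tau$ is thus at least $m_*=m_1+m_2+1$.

At degree $m_*$, exactly one unit $i$ supplies $U_{1*}U_{2*}$. The remaining fields come from units other than $i$. These units are distinct within each system, but may coincide between the systems. Equation (7) now gives

$$\kappa_{11}(\tau)=\frac{\tau^{m_*}}{2^{m_*+1}\|\mu_1\|\|\mu_2\|}\sum_i\Lambda_1(t_{1j};i)\Lambda_2(t_{2l};i)+O(|\tau|^{m_*+1}). \tag{8}$$

*Step 3: the priors.* Fix an integer $M\ge\max(2J,4/\xi)$. For each term, apply Lemma 3 to the monomial $z_1z_2z_3^{m_*}$. Choose $\alpha,\beta$ with $|\alpha|\ell_1^{-s_1}=|\beta|\ell_2^{-s_2}$ and

$$\frac{c_0\,\alpha\beta\,\tau^{m_*}}{2^{m_*+1}\|\mu_1\|\|\mu_2\|}=w. \tag{9}$$

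By (5), $|\alpha|\ell_1^{-s_1}\le Cn^{-\xi/2}$.

Hypothesis 0 uses the first list and $\Sigma_0$. Hypothesis 1 uses the second list and $\Sigma_1$. For each term, and each point $z=(z_1,z_2,z_3)$ of its list, take an independent copy of its fields. Summing and multiplying over all copies, set

$$f_1=\sum\alpha z_1F_1,\qquad f_2=\sum\beta z_2F_2,\qquad q=\prod q_{\tau z_3},\qquad Z=\int q,\qquad p=q/Z.$$

Then $\|f_k\|_{C^{s_k}}\lesssim n^{-\xi/2}$ and $\sup|q-1|\lesssim n^{-\xi}$. Every realization is therefore in $\mathcal P$.

The prior is the law of these variables reweighted by $Z^n$. This weight cancels the normalization of $p$ in the likelihood. The design then has density proportional to

$$\mathcal L(x)=\mathrm E\prod_{i=1}^nq(x_i),$$

with $\mathrm E$ taken under the unweighted law. Given the design, that law is tilted by $\prod_iq(x_i)$.

The tilt factors over copies. It also factors over components, since no cell variable affects two components. Copies thus remain independent, and the responses in different components are conditionally independent.

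*Step 4: comparison of cumulants.* On a component, one copy contributes

$$(\alpha z_1)^u(\beta z_2)^v\kappa_{uv}(\tau z_3)$$

to a conditional cumulant of the values of $f_1,f_2$. For $u=v=0$ this is its contribution to $\log\mathcal L$.

For $u+v\le M$, expand in $\tau z_3$ through degree $M$ and sum over copies. The remainders total $O(n^{-3})$. By Lemma 3, all polynomial terms agree under the two hypotheses except the term in (8). By (9), the cross-covariance matrices differ by the restriction $G_S$ of $G$ to $S$, up to $O(n^{-3})$. All other cumulants of order at most $M$ differ by $O(n^{-3})$.

The case $u=v=0$ gives $\log(\mathcal L_0/\mathcal L_1)=O(n^{-2})$ on $\Omega$. Each design law is a mixture of product laws with $p\le2$, so (4) applies to both. The ratio of their normalizing constants therefore tends to one. Their total variation distance tends to zero.

*Step 5: comparison of responses.* Given a design in $\Omega$, write the response vector on $S$ as $Y+\mathrm N(0,I)$ with independent summands. Here $Y$ consists of the function values plus normal errors with covariance $\Sigma_0-I$ or $\Sigma_1-I$ per unit.

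The vector $Y$ has mean zero. Its cumulants up to order $M$ are bounded, and by Step 4 they differ between the hypotheses by at most $C(\|G_S-\delta I\|_F+n^{-3})$. Moments are polynomials in cumulants, so the same bound holds for moments up to order $M$.

Let $\phi$ be the standard normal density, and let $\phi_0,\phi_1$ be the two response densities on $S$. Jensen's inequality gives

$$\phi_1(y)/\phi(y)=\mathrm E_1\exp(Y^Ty-\|Y\|^2/2)\ge1/2.$$

The Hermite expansion of a normal mixture (see, e.g., Wu and Yang 2020) then yields

$$\chi^2(\phi_0,\phi_1)\le2\int\frac{(\phi_0-\phi_1)^2}{\phi}=2\sum_{\mathbf m}\frac{(\mathrm E_0Y^{\mathbf m}-\mathrm E_1Y^{\mathbf m})^2}{\mathbf m!},$$

where $\mathbf m$ ranges over multi-indices. Under either hypothesis, the terms of total order above $M$ satisfy

$$\sum\frac{(\mathrm EY^{\mathbf m})^2}{\mathbf m!}\le\mathrm E\{\|Y\|^{2M}\exp(\|Y\|^2)\}\lesssim n^{-\xi M}.$$

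Thus $\chi^2(\phi_0,\phi_1)\le C(\|G_S-\delta I\|_F^2+n^{-3})$.

Kullback–Leibler divergence is at most $\chi^2$ and adds over components. The conditional divergence of all responses is therefore at most $C\|G-\delta I\|_F^2+Cn^{-2}$. Together with (4), (6), Step 4 and Pinsker's inequality, this shows that the total variation distance between the data distributions tends to zero.

Finally, the values of $\sigma_{12}$ differ by $\delta$. Under one of the hypotheses, any estimate errs by at least $\delta/2$ with probability at least $1/2-o(1)$. ∎

### Proof of Theorem 1

*Upper bound.* If $a\ge1/2$, take $\Delta_k=H_k$ in Lemma 1. Then $B=n^{-a}$ and $N\ge n$.

Suppose $a<1/2$. If $e=e_1$, take $\Delta_1=H_1n^{-(e-a)/r_1}$ and $\Delta_2=H_2$. Then $B=n^{-e}$ and $N\ge n^{1-(e-a)/b_1}=n^{2e}$. The case $e=e_2$ is symmetric.

If $e=e_0>\max(e_1,e_2)$, take $\Delta_1=\Delta_2=\Delta$ with $n^2\Delta^d=n^{2e}$. Again $B=n^{-e}$, and we must check that $\Delta\le H_k$. If $\Delta>H_2$, then $B=n^{-e}$ implies $(H_1/\Delta)^{r_1}\ge n^{e-a}$. Hence

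$$n^{2e-1}=n\Delta^d\le(\Delta/H_1)^{d_1}\le n^{-(e-a)/b_1}.$$

This says $e\le e_1$, a contradiction. The case $\Delta>H_1$ is symmetric.

*Lower bound.* If $a\ge1/2$, take $f_k=0$ and $p=1$, and compare $\Sigma_0$ with $\Sigma_1$ for $\delta=cn^{-1/2}$. The divergence is $O(c^2)$, which proves the claim.

For $a<1/2$ we may assume $\eta<1$. We apply Lemma 2 with

$$\delta=n^{-e-\eta},\qquad \xi=\eta/(5J),\qquad \tau=n^{-\xi}.$$

Put $T=n^{e-a}$.

*Step 1: kernels that vanish at all other units.* Fix $k$ and write $h=h_k$. Let $\chi(v)$ be a product over coordinates of smooth even functions that equal one on $[-2,2]$, vanish outside $[-4,4]$ and are nonincreasing on $[0,\infty)$. Put $\chi_l(v)=\chi(2^lv/h)$ for $l\ge0$.

The function $\chi_l-\chi_{l+1}$ is nonnegative and supported on $2^{-l}h\le|v|\le4\cdot2^{-l}h$. For $v\ne0$, these functions and $1-\chi_0$ sum to one.

Let $\ell_l=h$ if $s_k>1$, and $\ell_l=2^{-l}h$ otherwise. Let $S_l(v)$ be the vector obtained by applying the sine to each coordinate of $v/(4\ell_l)$. Define

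$$A_l(v_0,v)=\{\chi_l(v)-\chi_{l+1}(v)\}\Big\{1-\frac{S_l(v_0)^TS_l(v)}{\|S_l(v)\|^2}\Big\},$$

with the value zero where the first factor vanishes. Then $A_l(v,v)=0$ and $A_l(0,v)=\chi_l(v)-\chi_{l+1}(v)$.

To bound its Fourier measure, put $v=2^{-l}hv'$ and $\lambda=2^{-l}h/(4\ell_l)\le1/4$. On $1\le|v'|\le4$, the vector $S_l/\lambda$ is bounded away from zero, and its derivatives in $v'$ are bounded uniformly in $\lambda$. Each coordinate of $(\chi_l-\chi_{l+1})S_l/\|S_l\|^2$ is therefore $\lambda^{-1}$ times a uniformly smooth function of $v'$ with fixed compact support.

The total variation of a Fourier measure is unchanged by dilation. So the measure of $A_l$ has variation at most $C2^l$ if $s_k>1$, and at most $C$ otherwise. Its frequencies in $v_0$ are at most $1/\ell_l$.

Write $v_j=t_{kj}-t_{ki}$, and define $\Phi_k^L$ by

$$\sum_{L\ge0}z^L\Phi_k^L(t;i)=K_h(t,t_{ki})\prod_{j\ne i}\Big\{1-\chi_0(v_j)+\sum_{l\ge0}z^lA_l(t-t_{ki},v_j)\Big\}. \tag{10}$$

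On $\Omega$ these functions have three properties.

(i) For $j\ne i$, $\Phi_k^L(t_{kj};i)=0$. Indeed, either $K_h(t_{kj},t_{ki})=0$, or $\chi_0(v_j)=1$ and the $j$th factor vanishes.

(ii) At $t=t_{ki}$, (10) is a probability generating function. Its coefficient of $z^L$ is zero unless $2^L\le\prod_{j\ne i}\max(1,4h/|v_j|)$.

(iii) $\Phi_k^L$ is a combination, with coefficients at most one, of $O((L+1)^J)$ local kernels of cost at most $Ch^{-s_k}2^{r_kL}$.

For (iii), absorb $-\chi_0$ into $A_0$ and expand the product. It becomes a sum over $m$ of $1/m!$ times sums over $m$ distinct units, with levels $l_1+\dots+l_m=L$. Only $m<J$ contributes on $\Omega$. If $s_k>1$, the Fourier variation is at most $C2^L$ and the frequency in $v_0$ is at most $J/h$. If $s_k\le1$, these bounds are $C$ and $J2^L/h$.

*Step 2: the matrix $G$.* Use (iii) to expand

$$\delta\sum_{r_1L_1+r_2L_2\le\log_2T}\ \sum_i\Phi_1^{L_1}(\cdot\,;i)\,\Phi_2^{L_2}(\cdot\,;i)$$

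into $\lesssim1$ terms. Each satisfies

$$|w|\,c(\Lambda_1)c(\Lambda_2)\le C\delta n^{a(1+\eta)}T\le Cn^{-\eta/2}.$$

Since $m_1+m_2+2\le2J$ and $2J\xi=2\eta/5$, condition (5) holds.

Define

$$V_{ij}=\prod_{k=1}^2\max\Big(1,\frac{H_k}{|t_{ki}-t_{kj}|}\Big)^{r_k},$$

and let $V_i$ be the product of $V_{ij}$ over the other units $j$ in the component of $i$. By (i) and (ii), on $\Omega$ the matrix $G$ is diagonal with entries in $[0,\delta]$. Since $4h_k\le H_k$, we have $G_{ii}=\delta$ whenever $V_i\le T$. Hence

$$\mathrm E(\|G-\delta I\|_F^21_\Omega)\le n\delta^2\,\mathrm P(\Omega,\ V_1>T). \tag{11}$$

*Step 3: the exceptional units.* Put $\theta=(b_1+b_2)/b_0-1\ge0$ and

$$Q(w)=\max\{w^{-1/b_1},\ w^{-1/b_2},\ n^{-\theta}w^{-1/b_0}\}.$$

We claim that for $1\le w\le T$ and $j\ne i$,

$$\mathrm P(V_{ij}>w\mid x_i)\lesssim Q(w)/n. \tag{12}$$

The $k$th factor of $V_{ij}$ exceeds $w$ with probability at most $Cw^{-1/b_k}/n$. If $V_{ij}>w$ but neither factor exceeds $w$, then both exceed one. Splitting the first factor dyadically covers this event by $O(\log n)$ events of the form $|t_{ki}-t_{kj}|\le C\Delta_k$ for $k=1,2$, where

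$$\Delta_k\le H_k,\qquad (H_1/\Delta_1)^{r_1}(H_2/\Delta_2)^{r_2}=w. \tag{13}$$

Each has probability at most a constant times

$$\Delta_1^{|I_1\setminus I_2|}\,\Delta_2^{|I_2\setminus I_1|}\,\min(\Delta_1,\Delta_2)^{|I_1\cap I_2|}.$$

Along the curve (13), the logarithm of this expression is piecewise linear in $\log\Delta_1$. Its only possible break is at $\Delta_1=\Delta_2$, where the expression equals $n^{-1-\theta}w^{-1/b_0}$. At the two endpoints it is at most $w^{-1/b_1}/n$ and $w^{-1/b_2}/n$. This proves (12).

Next, $Q(w)Q(w')\le Q(ww')$ for $w,w'\ge1$. To see this, take any product of two of the defining terms and replace both powers by the one that decays more slowly, using $n^{-\theta}\le1$.

On $\Omega\cap\{V_1>T\}$, there are $m<J$ units $j$ with $V_{1j}>1$ whose factors have product above $T$. Replace each factor by the largest power of two that is below it and at most $T$. The resulting numbers are at least one and have product at least $2^{-J}T$.

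There are at most $n^m$ choices of units and $\lesssim1$ choices of these numbers. The units are independent given $x_1$. By (12),

$$\mathrm P(\Omega,\ V_1>T)\lesssim Q(T).$$

The three inequalities $e\ge e_1$, $e\ge e_2$ and $e\ge e_0$ say exactly that $n^{1-2e}Q(n^{e-a})\le1$. Thus (11) is $\lesssim n^{-2\eta}$. Condition (6) holds, and Lemma 2 completes the proof. ∎

### Proof of Corollary 1

Applying Lemma 1 to the pair $(y_k,y_k)$ with covariate $t_k$ estimates $\sigma_k^2$ at rate $n^{-e^{(k)}}$. Truncate the variance estimates to $[1/2,2]$ and the covariance estimate to $[-2,2]$. The correlation is a Lipschitz function on this set, which gives the upper bound.

The hypotheses used for Theorem 1 have correlations $0$ and $\delta/(1+\delta)$. This gives the lower bound with exponent $e$.

Suppose $e^{(k)}<1/2$. Apply the same construction to two responses $y',y''$, both with covariate $t_k$ and order $s_k$, taking $\delta=n^{-e^{(k)}-\eta}$. Then $(y'+y'')/\sqrt2$ has an admissible regression function, and its error variance $v$ is $1+\delta$ or $1+2\delta$.

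Add independent uniform covariates outside $I_k$ and an independent standard normal variable $\zeta$. Let response $k$ be $(y'+y'')/\sqrt2+\zeta/4$, and let the other response be $\zeta$. These models lie in $\mathcal P$, and their mixtures remain asymptotically indistinguishable. Their correlations, $(16v+1)^{-1/2}$, differ by at least $c\delta$. ∎

### Proof of Theorem 2

*Part (b).* Let $p_1,p_2$ be the marginal densities. The statistic

$$\frac1n\sum_iy_{1i}y_{2i}-\frac1{n(n-1)}\sum_{i\ne j}y_{1i}y_{2j}\frac{p(t_{1i},t_{2j})}{p_1(t_{1i})p_2(t_{2j})}$$

is unbiased, because its second term has mean $\iint f_1f_2p$. Both terms are U-statistics whose kernels have bounded second moments. Their variances are $O(1/n)$.

*Part (a), upper bound.* We fit the two functions on separate subsamples, as in Newey and Robins (2018). Split the sample into three nearly equal parts.

Divide $[0,1]^{d_k}$ into $N_k\ge n$ equal cubes. Let $\Pi_k$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\max(s_k,\gamma_k)\rceil$, with kernel $\Pi_k(t,t')$. Let $\hat f_k(t)$ be the average of $\Pi_k(t,t_{kj})y_{kj}$ over part $k$. Since the margins are uniform,

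$$\mathrm E\hat f_k=\Pi_kf_k,\qquad \sup_t\mathrm E\{\hat f_k(t)-f_k(t)\}^2\le\frac{CN_k}n,\qquad \mathrm{Var}\int\hat f_k\varphi\le\frac Cn\int\varphi^2 \tag{14}$$

for every square-integrable $\varphi$.

Estimate $\sigma_{12}$ by averaging $(y_1-\hat f_1)(y_2-\hat f_2)$ over part 3. Given the first two parts, its mean is

$$\sigma_{12}+\iint(\hat f_1-f_1)(\hat f_2-f_2)p.$$

By (14) and independence, its expected conditional variance is at most $CN_1N_2/n^3$. The last bound in (14), applied in each variable, shows that the integral has variance $O(1/n)$.

The integral has mean $\iint(\Pi_1f_1-f_1)(\Pi_2f_2-f_2)p$. By orthogonality we may replace $p$ here by $p-\Pi_kp$, for either $k$. Polynomial approximation then bounds the root mean-square error by

$$C\big\{N_1^{-a_1}N_2^{-a_2}\min(N_1^{-g_1},N_2^{-g_2})+(N_1N_2/n^3)^{1/2}\big\}.$$

Let $(u,v)$ be either pair in the definition of $\bar e$. If $u+v\ge1/2$, take both $N_k$ of order $n$. Otherwise suppose $u\ge v$, the other case being symmetric. Take $N_1$ of order $n^{2(1-v)/(1+2u)}$ and $N_2$ of order $n$. In each case the error is $O(n^{-\mathcal E(u,v)})$.

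*Part (a), lower bound.* The parametric bound covers $\bar e=1/2$. Suppose $\bar e<1/2$, so that both pairs satisfy $u+v<1/2$. Take $\eta<1$ and put

$$\delta=n^{-\bar e-\eta},\qquad \xi=\eta/5,\qquad L=\lceil(1-2\bar e)\log_2n\rceil,\qquad h_{kl}=(n^{1+\eta}2^l)^{-1/d_k}.$$

We use the kernels $K_{h_{kl}}$, which have order zero and cost $h_{kl}^{-s_k}$. Write the matrix with entries $K_{h_{kl}}(t_{ki},t_{kj})$ as $I+\Gamma_{kl}$. Combine scales by the sparse-grid formula of Smolyak (1963):

$$G=\delta\Big(\sum_{l+l'=L}-\sum_{l+l'=L-1}\Big)(I+\Gamma_{1l})(I+\Gamma_{2l'}),\qquad l,l'\ge0.$$

For the term $(l,l')$, take $\tau=n^{-\xi}\min(h_{1l}^{\gamma_1},h_{2l'}^{\gamma_2})$. For both pairs $(u,v)$, the inequality $\bar e\ge\mathcal E(u,v)$ gives

$$\delta\,n^{(1+\eta)(u+v)}2^{L\max(u,v)}\le Cn^{-\eta/2}\le n^{-2\xi}.$$

This proves (5).

The terms of $G$ that are linear in $\Gamma$ telescope, leaving

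$$G/\delta-I=\Gamma_{1L}+\Gamma_{2L}+\Big(\sum_{l+l'=L}-\sum_{l+l'=L-1}\Big)\Gamma_{1l}\Gamma_{2l'}.$$

Counting close pairs gives $\mathrm E\|\Gamma_{kL}\|_F^2\le Cn2^{-L}$. On $\Omega$, the quantity $\|\Gamma_{1l}\Gamma_{2l'}\|_F^2$ is at most $J$ times the number of triples $(j,i,j')$ with

$$j,j'\ne i,\qquad |t_{1j}-t_{1i}|\le2h_{1l},\qquad |t_{2j'}-t_{2i}|\le2h_{2l'}.$$

Because the covariate sets are disjoint, each triple qualifies with probability at most $Cn^{-2}2^{-L}$, including when $j=j'$. Therefore

$$\mathrm E(\|G-\delta I\|_F^21_\Omega)\lesssim\delta^2n2^{-L}\le n^{-2\eta},$$

and Lemma 2 applies.

It remains to move its priors into $\mathcal P_\gamma$. Let $q_1(t_1),q_2(t_2)$ be the marginal integrals of the function $q$ in its proof. Replace $p=q/Z$ by

$$p^\circ=q-q_1-q_2+Z+1,$$

which has uniform margins. Each factor of $q$ is $1+\tau z_3U_{1*}U_{2*}$. By the choice of $\tau$, it differs from one by $O(n^{-\xi})$ in both Hölder norms defining $\mathcal P_\gamma$. There are $\lesssim1$ factors, so $q-1$ and $p^\circ-1$ tend to zero in these norms. The modified priors are thus supported on $\mathcal P_\gamma$.

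We show that the replacement is undetectable. Since $|Z-1|\le\|q_1-1\|_{L^2}$, the squared Hellinger distance between the two samples, given the fields, is at most

$$Cn\|p-p^\circ\|_{L^2}^2\le Cn\big(\|q_1-1\|_{L^2}^2+\|q_2-1\|_{L^2}^2\big). \tag{15}$$

Work first under the unweighted law of the fields. The copies are independent and centered. Averaging $q(x)-1$ over the cell variables of either response that affect $x$ therefore gives zero. It follows that

$$\mathrm E\prod_{i=1}^m\{q(x_i)-1\}=0 \tag{16}$$

unless, for each $k$, every $t_{ki}$ lies within $10h_k$ of another. The case $m=2$ gives $\mathrm E\|q_k-1\|_{L^2}^2\le Cn^{-1-\eta}$. So (15) tends to zero in probability under this law.

To pass to the prior, we bound the weight $Z^n$. A graph on $m$ vertices without isolated vertices has a set of at most $m/2$ vertices adjacent to all the rest. One obtains it by two-coloring a spanning forest. For $m\le2n$, the configurations of $m$ points $t_k$ with no isolated point thus have volume at most $2^m(Cmn^{-1-\eta})^{m/2}$.

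The two volumes multiply, since the covariate sets are disjoint. As $|q-1|\le1$, (16) gives $|\mathrm E(Z-1)^m|\le(Cmn^{-1-\eta})^m$. Consequently

$$\mathrm EZ^{2n}\le1+\sum_{m=2}^{2n}\binom{2n}{m}(Cmn^{-1-\eta})^m\le1+\sum_{m\ge2}(C'n^{-\eta})^m\to1.$$

Also $\mathrm EZ^n\ge(\mathrm EZ)^n=1$. By the Cauchy–Schwarz inequality, events of vanishing probability under the unweighted law have vanishing prior probability. Hence (15) tends to zero in probability under both priors. The replacement changes each data distribution by $o(1)$ in total variation, and $R_n(\sigma_{12},\mathcal P_\gamma)\ge\delta/4$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design, *Journal of Multivariate Analysis* **100**: 126–136.

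Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Annals of Statistics* **9**: 586–596.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections* **2**: 335–421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Statistics in Medicine* **16**: 285–319.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design, *Annals of Statistics* **48**: 3589–3618.

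Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Mathematics Doklady* **4**: 240–243.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression, *Annals of Statistics* **36**: 646–664.

Wang, Y., Guo, W. and Brown, M. B. (2000). Spline smoothing for bivariate data with applications to association between hormones, *Statistica Sinica* **10**: 377–397.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics* **48**: 1981–2007.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias, *Journal of the American Statistical Association* **57**: 348–368.
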